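# Trading Queries for Precision in Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noise tolerance obtained by simulating a statistical query (SQ) algorithm is determined by how coarse an answer the algorithm can accept. Aslam and Decatur showed that if a class is learnable to constant accuracy with $N$ queries of relative error $\mu_0$ and threshold $\theta_0$, then it is learnable to accuracy $\varepsilon$ with $O(N\log^2(1/\varepsilon))$ queries of relative error $\Omega(\mu_0)$ and threshold $\Omega(\mu_0\theta_0\varepsilon/\log(1/\varepsilon))$. Later boosting methods save logarithmic factors, but still need answers at least as precise as those of the original algorithm.

We show that this requirement can be removed. For every integer $1\le T\le 1/(\mu_0^2\theta_0)$, the class is learnable with $O((2N+2)^T\log(1/\varepsilon))$ queries of relative error $\Omega(\mu_0\max\{1,\sqrt{T\theta_0}\})$ and threshold $\Omega(\varepsilon\min\{1,T\theta_0\})$. In the additive model, the tolerance of any distribution-free learner can be multiplied by $K$, up to an absolute constant tolerance, at the cost of $(2N+2)^{O(K^2)}$ queries. The transformation uses the learner as a black box, and its overhead does not depend on the domain or on the query space.

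Finally, we prove that the exponent $T$ is optimal up to a constant factor, and we derive a tradeoff between running time and malicious error tolerance for all SQ learnable classes.

## 1 Introduction

In this paper, we study how much precision is needed for learning in the statistical query model of Kearns [14]. An SQ algorithm sees estimates of probabilities in place of labelled examples. Since such estimates can be computed from corrupted data, SQ algorithms yield PAC algorithms which tolerate classification noise [14] and malicious errors [8]. The coarser the estimates that the algorithm accepts, the more malicious errors it withstands.

Aslam and Decatur [2] measure precision by two numbers: a relative error $\mu$, and a threshold $\theta$ below which no estimate is required. Their general upper bound [2, Theorem 10] starts from an algorithm $A$ which attains error $1/4$ using $N$ queries of precision $(\mu_0,\theta_0)$. By boosting [1], it attains error $\varepsilon$ using $O(N\log^2(1/\varepsilon))$ queries of relative error $\Omega(\mu_0)$ and threshold $\Omega(\mu_0\theta_0\varepsilon/\log(1/\varepsilon))$.

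The dependence on $\varepsilon$ has since been clarified by smooth boosting. Servedio [18] used it to tolerate malicious errors at a rate linear in $\varepsilon$. Barak, Hardt and Kale [3] gave a booster which takes $O(\log(1/\varepsilon))$ rounds and increases no probability by more than a factor of $O(1/\varepsilon)$; see also [7]. Applied to an algorithm with additive tolerance $\tau_0$, such a booster gives tolerance $\Omega(\tau_0\varepsilon)$. The factor $\tau_0$ remains, because each run of $A$ is simulated faithfully. One can avoid it by trying every sequence of answers, as Hopkins, Kane, Lovett and Mahajan [13] do for agnostic learning, but this takes $(1/\tau_0)^{N}$ queries.

We show that the precision of $A$ can be exchanged for queries at a much better rate, and we determine that rate. For an integer $1\le T\le 1/(\mu_0^2\theta_0)$, let

$$\mu_T=\mu_0\max\{1,\sqrt{T\theta_0}\},\qquad \theta_T=\min\{1,T\theta_0\}. \tag{1}$$

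We attain error $\varepsilon$ using $O((2N+2)^T\log(1/\varepsilon))$ queries of relative error $\Omega(\mu_T)$ and threshold $\Omega(\theta_T\varepsilon)$. This count is for real-valued queries; we also obtain the same precision with the Boolean queries of [2], using somewhat more of them.

The case $T=1$ already sharpens the bound of [2], though we regard it as essentially a consequence of smooth boosting. Our contribution is the range $T>1$. As $T$ grows, the threshold rises to $\Omega(\varepsilon)$, and then the relative error rises to an absolute constant. For example, if $N$ is polynomial while $1/\mu_0$ and $1/\theta_0$ are polylogarithmic, then constant relative error and threshold $\Omega(\varepsilon)$ are reached with quasi-polynomially many queries, where enumeration needs exponentially many.

Note that $\mu_T^2\theta_T=T\mu_0^2\theta_0$. We exhibit classes for which any gain of a factor $T$ in the product $\mu^2\theta$ requires $N^{\Omega(T)}$ queries. The exponent is therefore optimal, even among methods which do not treat $A$ as a black box.

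Our bound also gives PAC algorithms which tolerate malicious errors at rate $\Omega(\mu_T\theta_T\varepsilon)$. Tradeoffs between time and noise rate were known for halfspaces with a margin [4, 10, 16], and we do not improve the bounds for that class. The closest of these works is that of Diakonikolas, Kane and Manurangsi [10], who gain a factor $K$ by making roughly $K^2$ guesses to correct an empirical vector of Chow parameters. Their method uses both the geometry of halfspaces and an explicit sample. We work with an arbitrary adaptive algorithm, and with an oracle whose answers need not be consistent with any distribution.

Coarse answers do not determine the statistics of the true distribution to the precision that $A$ needs. We instead run $A$ many times, in a recursion of depth $T$, and show that *some* run receives precise answers for *some* nearby distribution. The recursion computes guaranteed lower bounds on expectations, and it answers each query of $A$ using the difference of two such bounds. If that answer is wrong, then one of the two bounds is tighter than we had promised, and their average is an improved lower bound for the next level. Lower bounds cannot improve forever, so some run must be answered correctly.

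Several ingredients have precedents. That a failed run of an SQ algorithm exposes a wrongly answered query is the basis of the characterizations of SQ complexity [5, 11]. The passage from weak indistinguishability to strong indistinguishability on a large sub-distribution is the theme of the hardcore lemma of Maurer and Tessaro [17]. Assigning a random walk to each example is familiar from Freund's boosting by majority [12]. To our knowledge, the recursion on lower bounds and the resulting general tradeoff are new.

## 2 Background

We first recall the example-based models and then the statistical query model.

### 2.1 Learning from Examples

Let $\mathcal F$ be a class of $\{0,1\}$-valued functions on a set $X$. A target $f\in\mathcal F$ and a distribution $D$ on $X$ are unknown, and $error(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$. A PAC learner receives independent examples $(x,f(x))$ and must, with probability at least $1-\delta$, output a hypothesis of error at most $\varepsilon$. Every learner in this paper is *distribution-free*: it must succeed for all $f$ and all $D$.

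Under *malicious errors* of rate $\beta$ [15], each example is independently replaced, with probability $\beta$, by a labelled example of an adversary's choosing. Error is still measured with respect to $f$ and $D$.

### 2.2 Learning from Statistical Queries

For a bounded function $g$ on $X\times\{0,1\}$, let $P[g]=\mathbf E_{x\sim D}[g(x,f(x))]$. We identify predicates with their indicator functions. If $w\ge0$ and $P[w]>0$, then $D_w$ denotes the distribution on $X$ with density $w(x,f(x))/P[w]$ relative to $D$. The expectation of $g$ under $D_w$ is $P[wg]/P[w]$.

A *query* is a function $g:X\times\{0,1\}\to[0,1]$. A *request* consists of a query, a relative error $\mu\in(0,1]$ and a threshold $\theta\in(0,1]$. A valid answer is either a number within $\mu P[g]$ of $P[g]$, or the symbol $\perp$, which is permitted only if $P[g]<\theta$. In the additive model, a valid answer is a number within a tolerance $\tau$ of $P[g]$.

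A query is *Boolean* if it takes values in $\{0,1\}$. The model of [2] uses Boolean queries, while real-valued queries are standard in later work [11]. We prove our upper bound for both kinds, and our lower bound for the more powerful kind.

Throughout, a *base algorithm with parameters* $(N,\mu_0,\theta_0)$ is a deterministic algorithm $A$ with the following properties:

- It makes at most $N$ Boolean requests from a query space $\mathcal Q_0$, each with relative error at least $\mu_0$ and threshold at least $\theta_0$.
- It outputs a member of a class $\mathcal H_0$, which has error at most $1/4$ whenever the answers are valid.

We clock $A$ and give it a default output, so that it respects its query bound, time bound and output format even on invalid answers. The time needed to evaluate its queries and hypotheses is counted in its running time. All constants in asymptotic notation are absolute, and we have made no effort to optimize them.

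## 3 Estimates with Mixed Error

It is convenient to replace $\perp$ by an additive term. Call $\hat p$ an *$\langle\alpha,\nu\rangle$-estimate* of $p\ge0$ if

$$|\hat p-p|\le\alpha(p+\nu).$$

This is a variant of the $d_\nu$ accuracy used in [2]. An estimate of a query $g$ means an estimate of $P[g]$. The five lemmas of this section are proved in the appendix, and in all of them $0<\alpha,\nu\le1$.

The first two lemmas translate between requests and estimates.

**Lemma 1** *Let $g$ be a query.*

1. *One request with relative error $\alpha$ and threshold $\nu/2$ yields an $\langle\alpha,\nu\rangle$-estimate of $g$.*
2. *If $g$ is Boolean, so does one Boolean request with relative error $\alpha$ and threshold $\alpha\nu$.*
3. *If the nonzero values of $g$ lie in a known set of size $L$, so do $\langle\alpha,\nu\rangle$-estimates of $L$ Boolean queries of the form $[g\ge a]$.*

**Lemma 2** *A $\langle\mu/5,\theta\rangle$-estimate of a query yields a valid answer for relative error $\mu$ and threshold $\theta$.*

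The next lemma, an analogue of [2, Lemma 15], handles reweighted distributions.

**Lemma 3** *Let $\alpha\le1/4$, $b\ge0$ and $c>0$. If $\hat b$ and $\hat c$ are $\langle\alpha,\nu c\rangle$-estimates of $b$ and $c$, then $\hat c>0$ and $\hat b/\hat c$ is a $\langle6\alpha,\nu\rangle$-estimate of $b/c$.*

We shall also need estimates which err in only one direction.

**Lemma 4** *Let $\alpha\le1/2$ and let $g$ take values in $[-1,1]$. From $\langle\alpha,\nu\rangle$-estimates of $\max\{g,0\}$ and $\max\{-g,0\}$ one can compute a number $\mathrm{Low}(g)$ such that*

$$P[g]-4\alpha P[|g|]-6\alpha\nu\;\le\;\mathrm{Low}(g)\;\le\;P[g].$$

Finally, the loss of a factor $\alpha$ in the threshold in Lemma 1(2) can be avoided by asking more queries.

**Lemma 5** *Let $\nu\le\varepsilon\le1$. Suppose that an algorithm $B$ learns $\mathcal F$ to error $\varepsilon$ from $\langle\alpha,\nu\rangle$-estimates of at most $M\ge1$ Boolean queries. Then $\mathcal F$ can be learned to error $2\varepsilon$, with a hypothesis produced by $B$, from $O(M/\alpha)$ Boolean requests of relative error $\alpha/6$ and threshold $\nu/15$.*

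## 4 Simulating SQ Algorithms with Coarse Estimates

In this section, we prove the tradeoff for constant accuracy.

**Theorem 1** *Let $A$ be a base algorithm for $\mathcal F$ with parameters $(N,\mu_0,\theta_0)$. Let $1\le T\le1/(\mu_0^2\theta_0)$ be an integer, and put*

$$\alpha=\mu_T/72000,\qquad r=\lceil\mu_T/\mu_0\rceil .$$

*There is an algorithm which finds $h\in\mathcal H_0$ with $error(h)\le1/3$, using $\langle\alpha,\theta_T\rangle$-estimates of $O((2N+2)^T)$ queries and $O((2N+2)^T)$ runs of $A$. Each query takes values in $\{0,1/r,\dots,1\}$.*

### 4.1 The Simulation

A *state* is a function $g:X\times\{0,1\}\to\{-1,-1+1/r,\dots,1\}$. One may think of each labelled example as walking in steps of $1/r$ until it is absorbed at $\pm1$. A state is represented by the sequence of steps which produced it.

The recursive procedure is given in Figure 1. Here $\mathrm{Low}$ is computed by Lemma 4 with $\nu=\theta_T$, and $\mathcal L$ is a global list which is initially empty.

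> **Search**$(g,t)$:
> 1. $v:=\mathrm{Low}(g)$
> 2. if $t=0$ then return $v$
> 3. $\hat c:=\mathrm{Probe}(1)$, where $1$ is the constant query
> 4. if $\hat c>0$ then run $A$ and add its output to $\mathcal L$; answer each query $\chi$ by treating $\mathrm{Probe}(\chi)/\hat c$ as a $\langle\mu_0/5,\theta_0\rangle$-estimate in Lemma 2
> 5. return $v$
>
> **Probe**$(\chi)$, which shares $g$, $t$ and $v$ with its caller:
> 1. $u:=\frac1r\cdot\chi\cdot[\,|g|<1\,]$
> 2. $v_+:=\mathrm{Search}(g+u,t-1)$ and $v_-:=\mathrm{Search}(g-u,t-1)$
> 3. $v:=\max\{v,(v_++v_-)/2\}$
> 4. return $r(v_+-v_-)/2$

Figure 1: Recursive simulation of the base algorithm

The algorithm of Theorem 1 calls $\mathrm{Search}(0,T)$. It then estimates the query $[h(x)\ne\ell]$ for each $h\in\mathcal L$, where $\ell$ denotes the label, and outputs the hypothesis with the least estimate.

### 4.2 Analysis of the Simulation

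We use three further parameters:

$$\lambda=\frac{\mu_T}{60},\qquad \Delta=\frac{\mu_T\theta_T}{7200},\qquad \kappa=\frac{2\Delta}{T}.$$

We have $\mu_T\le1$, $\ \mu_T/\mu_0\le r\le2\mu_T/\mu_0$ and $\mu_T^2\theta_T=T\mu_0^2\theta_0$. Therefore

$$\lambda\le\frac1{60},\qquad \frac{4\Delta}{\lambda}\le\frac1{30},\qquad \frac\lambda r\le\frac{\mu_0}{60},\qquad r\kappa\le\frac{\mu_0\theta_0}{60}. \tag{2}$$

If $T\theta_0\le1$, then $r=1$ and every state satisfies $|g|=g^2$. Otherwise $\theta_T=1$. In both cases $P[|g|]\le P[g^2]+\theta_T$. Since $4\alpha\le\lambda/2$ and $10\alpha\theta_T=\Delta$, Lemma 4 gives

$$P[g]-\tfrac\lambda2P[g^2]-\Delta\;\le\;\mathrm{Low}(g)\;\le\;P[g]. \tag{3}$$

Theorem 1 follows from two lemmas. The first states that Search always returns a lower bound.

**Lemma 6** *Every call $\mathrm{Search}(g,t)$ returns a value at most $P[g]$.*

**Proof:** We use induction on $t$. The initial value of $v$ is at most $P[g]$ by (3). Each later candidate satisfies $(v_++v_-)/2\le(P[g+u]+P[g-u])/2=P[g]$. $\square$

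The second states that this lower bound improves at every level, unless a good hypothesis is found.

**Lemma 7** *Consider an execution of $\mathrm{Search}(0,T)$ in which no hypothesis of error at most $0.31$ enters $\mathcal L$. Then every call $\mathrm{Search}(g,t)$ in this execution returns a value at least*

$$\Psi_t(g)=P[g-\lambda g^2]-\Delta+t\kappa .$$

**Proof:** We use induction on $t$. The returned value $v$ is at least $\mathrm{Low}(g)$. By (3), the claim therefore holds whenever $\frac\lambda2P[g^2]\ge t\kappa$, and in particular when $t=0$.

Assume now that $t\ge1$ and $\frac\lambda2P[g^2]<t\kappa\le2\Delta$. By (2), $P[g^2]\le1/30$. Define

$$I=[\,|g|<1\,],\qquad w=(1-2\lambda g)\,I .$$

Since $1-I\le g^2$ and $2\lambda\le1/30$, we have

$$P[1-I]\le\tfrac1{30},\qquad \tfrac{29}{30}I\le w\le\tfrac{31}{30},\qquad P[w]\ge\tfrac12 . \tag{4}$$

Suppose, for a contradiction, that $v<\Psi_t(g)$. We show that $A$ then received valid answers for the distribution $D_w$.

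Fix any call $\mathrm{Probe}(\chi)$ made directly by this call of Search, and let

$$s_\pm=v_\pm-\Psi_{t-1}(g\pm u).$$

By induction, $s_+\ge0$ and $s_-\ge0$. Since $u=\chi I/r$ and $\chi$ is Boolean,

$$(g\pm u)-\lambda(g\pm u)^2=(g-\lambda g^2)\pm\frac{w\chi}{r}-\frac{\lambda\chi I}{r^2}.$$

Taking expectations, and then forming the difference and the average, we obtain

$$\frac{r(v_+-v_-)}2=P[w\chi]+\frac{r(s_+-s_-)}2, \tag{5}$$

$$\frac{v_++v_-}2=\Psi_t(g)-\kappa-\frac{\lambda}{r^2}P[\chi I]+\frac{s_++s_-}2 . \tag{6}$$

By Line 3 of Probe, the left side of (6) is at most $v$, and hence less than $\Psi_t(g)$. Thus

$$\frac{s_++s_-}{2}<\kappa+\frac{\lambda}{r^2}P[\chi I].$$

As $s_+$ and $s_-$ are nonnegative, $|s_+-s_-|\le s_++s_-$. Using (5), and then (2) and (4), we find

$$\bigl|\mathrm{Probe}(\chi)-P[w\chi]\bigr|\;\le\;r\kappa+\frac\lambda rP[\chi I]\;\le\;\frac{\mu_0}{30}\bigl(P[w\chi]+\theta_0P[w]\bigr).$$

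This holds for every probe of the call, including $\chi=1$. By Lemma 3, $\hat c>0$ and each ratio $\mathrm{Probe}(\chi)/\hat c$ is a $\langle\mu_0/5,\theta_0\rangle$-estimate of $P[w\chi]/P[w]$. By Lemma 2, all answers given to $A$ are valid for the target $f$ and the distribution $D_w$.

Since $A$ is distribution-free, its output $h$ has error at most $1/4$ under $D_w$. By (4),

$$error(h)\;\le\;P[1-I]+\frac{30}{29}\cdot\frac{P[w]}4\;\le\;\frac1{30}+\frac{31}{116}\;<\;0.31 .$$

But $h$ was added to $\mathcal L$, which contradicts the hypothesis of the lemma. $\square$

**Proof of Theorem 1:** By Lemma 6, $\mathrm{Search}(0,T)$ returns a value at most $0$. Since $\Psi_T(0)=\Delta>0$, Lemma 7 shows that $\mathcal L$ contains a hypothesis of error at most $0.31$. Each error is estimated to within $2\alpha$, so the chosen hypothesis has error at most $0.31+4\alpha<1/3$.

A call of Search makes at most $2N+2$ recursive calls, so there are at most $2(2N+2)^T$ calls in all. Each accounts for at most three estimates and one run of $A$. Every query is the positive or negative part of a state, or is Boolean. $\square$

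Note that the weight $w$ occurs only in the analysis. The algorithm need not know which of its runs was answered correctly.

## 5 General Bounds on Queries and Precision

We now combine Theorem 1 with boosting to obtain our main result, and then state its consequences.

### 5.1 Learning to Arbitrary Accuracy

**Theorem 2** *Suppose that $\mathcal F$ has a base algorithm $A$ with parameters $(N,\mu_0,\theta_0)$. Let $0<\varepsilon\le1/2$, let $1\le T\le1/(\mu_0^2\theta_0)$ be an integer, and let $\mu_T$ and $\theta_T$ be as in (1). Then $\mathcal F$ can be learned to error $\varepsilon$ with relative error $\Omega(\mu_T)$ in each of the following ways:*

1. *with $O((2N+2)^T\log\frac1\varepsilon)$ requests of threshold $\Omega(\theta_T\varepsilon)$;*
2. *with $O(\sqrt T\,(2N+2)^T\log^2\frac1\varepsilon)$ Boolean requests of threshold $\Omega(\mu_T\theta_T\varepsilon)$;*
3. *with $O(\mu_0^{-1}(2N+2)^T\log^2\frac1\varepsilon)$ Boolean requests of threshold $\Omega(\theta_T\varepsilon)$.*

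*The hypothesis is a majority vote of $O(\log\frac1\varepsilon)$ members of $\mathcal H_0$. The running time is polynomial in the stated number of requests and the running time of $A$. In parts 1 and 2, each query is built from at most $T$ members of $\mathcal Q_0$ and $O(\log\frac1\varepsilon)$ members of $\mathcal H_0$.*

**Proof:** We use capped exponential weights which are rescaled to keep their mass of order $\varepsilon$, as in [3, 7]. We give the analysis in full, since we have only estimates of that mass.

For integers $z$, let $\omega(z)=\min\{1,(3/4)^z\}$, and let $b_0=\lceil\log_{4/3}(1/\varepsilon)\rceil$. With $\alpha$ as in Theorem 1, put

$$\alpha'=\alpha/6,\qquad \nu=\theta_T\varepsilon/3 .$$

The algorithm of Figure 2 uses only $\langle\alpha',\nu\rangle$-estimates under $D$. It maintains an integer-valued function $s(x,\ell)$, the margin of its current vote.

> **Boost**$(\varepsilon)$:
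> 1. $s:=0$
> 2. for $b=b_0$ down to $0$ do
> 3. $\quad$ while the estimate of $W=P[\omega(s+b)]$ exceeds $\varepsilon/2$ do
> 4. $\qquad$ obtain $h$ by applying Theorem 1 to the distribution $D_{\omega(s+b)}$
> 5. $\qquad$ increase $s(x,\ell)$ by $1$ where $h(x)=\ell$, and decrease it by $1$ elsewhere
> 6. return the majority vote of the hypotheses obtained, with ties labelled $0$

Figure 2: Boosting the simulation

The estimate in Line 3 is within $(W+\varepsilon)/10$ of $W$. Hence $W\le\varepsilon$ whenever the while loop exits, and $W\ge\varepsilon/3$ whenever its body is entered.

In the latter case $\nu\le\theta_TW$. To supply an estimate of a query $g$ in Line 4, we estimate $P[\omega(s+b)\,g]$ and divide by the estimate of $W$. By Lemma 3, the result is an $\langle\alpha,\theta_T\rangle$-estimate under $D_{\omega(s+b)}$. Thus $h$ has error at most $1/3$ under that distribution.

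At termination, $b=0$ and $W\le\varepsilon$. A misclassified example has $s\le0$ and therefore weight $1$. So the final error is at most $\varepsilon$.

To count the executions of Line 4, let

$$\phi(z)=\sum_{j\ge z}\omega(j),\qquad \Phi=P[\phi(s+b)]\ge0 .$$

Initially $\Phi=4(3/4)^{b_0}\le4\varepsilon$. For all $z$,

$$\phi(z+1)-\phi(z)=-\omega(z),\qquad \phi(z-1)-\phi(z)\le\tfrac43\omega(z).$$

Each of the $b_0$ decrements of $b$ therefore raises $\Phi$ by at most $4\varepsilon/3$. Each execution of Line 5 changes $\Phi$ by at most

$$W\left(-\tfrac23+\tfrac13\cdot\tfrac43\right)=-\tfrac29W\le-\tfrac2{27}\varepsilon .$$

It follows that Line 4 is executed at most $R=54+18b_0=O(\log\frac1\varepsilon)$ times. In all, $O((2N+2)^T\log\frac1\varepsilon)$ estimates are used, and part 1 follows from Lemma 1(1).

The nonzero values of each query lie in a known set of size at most $r(R+b_0+1)$. By Lemma 1(3), estimates of $O(r(2N+2)^T\log^2\frac1\varepsilon)$ Boolean queries suffice. Since $r\le\lceil\sqrt T\rceil$, part 2 follows from Lemma 1(2).

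For part 3, run this Boolean algorithm with accuracy $\varepsilon/2$ and apply Lemma 5, noting that $r/\alpha'=O(1/\mu_0)$. The remaining assertions are immediate from the construction. $\square$

At $T=1$, part 2 has the query count of [2, Theorem 10] and a threshold larger by a factor of order $\log(1/\varepsilon)$. In parts 1 and 3, the threshold is larger by a factor of order $\log(1/\varepsilon)/\mu_0$.

Note also that polynomial running time is preserved for every $T=O(1+\log(1/\varepsilon)/\log(2N+2))$. A polynomial time base algorithm thus gives a polynomial time learner with relative error $\Omega(\mu_0)$ and threshold

$$\Omega\!\left(\varepsilon\cdot\min\left\{1,\;\theta_0\Bigl(1+\frac{\log(1/\varepsilon)}{\log(2N+2)}\Bigr)\right\}\right).$$

### 5.2 Consequences for Additive Error and Malicious Errors

**Corollary 1** *Suppose that a deterministic algorithm learns $\mathcal F$ to error $1/4$ with $N$ Boolean queries of additive tolerance $\tau_0\le1$. Then for every integer $1\le T\le1/\tau_0^2$ and every $\varepsilon\le1/2$, the class $\mathcal F$ is learnable to error $\varepsilon$ with $O((2N+2)^T\log\frac1\varepsilon)$ queries of additive tolerance $\Omega(\sqrt T\,\tau_0\,\varepsilon)$.*

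**Proof:** Take $\mu_0=\tau_0$ and $\theta_0=1$, so that $\mu_T=\sqrt T\tau_0$ and $\theta_T=1$. A $\langle\mu_0/5,1\rangle$-estimate of a probability has additive error at most $2\tau_0/5$. Line 4 of Search can therefore pass its estimates directly to the given algorithm, and the proofs are otherwise unchanged. Finally, an answer with additive error $\alpha'\nu$ is an $\langle\alpha',\nu\rangle$-estimate. $\square$

**Corollary 2** *Under the hypotheses of Theorem 2, let $\mathcal H_0$ have VC-dimension at most $d$, where $d\ge1$. Then $\mathcal F$ is PAC learnable under malicious errors of any rate up to some $\beta=\Theta(\mu_T\theta_T\varepsilon)$, with sample size*

$$m=O\!\left(\frac d\varepsilon\log^2\frac1\varepsilon+\frac1\beta\log\frac2\delta\right).$$

*The running time is $(2N+2)^T$ times a polynomial in $m$, $T$ and the running time of $A$.*

**Proof:** We use the Occam approach mentioned in [2] for the noise-free case. Let $\alpha'$ and $\nu$ be the parameters of $\mathrm{Boost}(\varepsilon/2)$, and put $\beta=\alpha'\nu/2$. We run $\mathrm{Boost}(\varepsilon/2)$, using averages over the corrupted sample as estimates.

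Let $S$ be the sample before corruption. By a Chernoff bound, at most $2\beta m$ examples are replaced, except with probability $e^{-\beta m/3}\le\delta/2$. Every average is then within $\alpha'\nu$ of the average over $S$. The estimates are therefore valid for the uniform distribution on $S$, and the output errs on at most an $\varepsilon/2$ fraction of $S$.

The output is a majority of at most $R=O(\log\frac1\varepsilon)$ members of $\mathcal H_0$. By Sauer's lemma, such majorities induce at most $\Pi=(R+1)(2em/d)^{dR}$ labellings on $2m$ points. By the relative deviation bound of Vapnik and Chervonenkis [6, Appendix A3], the probability that one of them has error above $\varepsilon$ but sample error at most $\varepsilon/2$ is at most $8\Pi e^{-\varepsilon m/16}$. This is at most $\delta/2$ for the stated $m$. $\square$

For comparison, Theorems 5 and 10 of [2] give the rate $\Omega(\mu_0^2\theta_0\varepsilon/\log(1/\varepsilon))$, and smooth boosting gives $\Omega(\mu_0\theta_0\varepsilon)$. Corollary 2 exceeds the latter by a factor of order $\min\{T,\sqrt{T/\theta_0}\}$. At the largest $T$, its rate is within an absolute constant factor of the limit $\varepsilon/(1+\varepsilon)$ of Kearns and Li [15].

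Kearns and Li also trade time for noise tolerance, by resampling until a sample is free of errors. At constant accuracy, with $N^T$ trials on samples of size about $(\log N)/\tau_0^2$, their method tolerates a rate of order $T\tau_0^2$. Our method tolerates the square root of this quantity.

## 6 Optimality of the Tradeoff

We next show that the exponent in Theorem 2 cannot be improved by more than a constant factor.

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $\mu_0\le1/100$, $\theta_0\le1/16$ and $N\ge(\mu_0\theta_0)^{-16}$. Then there is a class $\mathcal F$ with a base algorithm of parameters $(N,\mu_0,\theta_0)$ such that, for all $\mu,\theta\in(0,1]$ and $\varepsilon\le1/4$, any algorithm which learns $\mathcal F$ to error $\varepsilon$ with probability at least $1/2$, using at most $M$ requests of relative error $\mu$ and threshold $\theta\varepsilon$, satisfies*

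$$4M+2\;\ge\;N^{\,c\,\mu^2\theta/(\mu_0^2\theta_0)} .$$

For $\mu=\Omega(\mu_T)$ and $\theta=\Omega(\theta_T)$, the right side is $N^{\Omega(T)}$. The theorem is an immediate consequence of two lemmas. The first adapts to relative error the standard technique of answering independently of the target [5, 14].

**Lemma 8** *Let $\mathcal F$ shatter $m+1$ points, where $m\ge1$, and let $\mu,\theta\in(0,1]$ and $\varepsilon\le1/4$. For any randomized algorithm making at most $M$ requests of relative error $\mu$ and threshold $\theta\varepsilon$, there are a target, a distribution and a valid oracle for which it attains error $\varepsilon$ with probability at most $(2M+1)e^{-\mu^2\theta m/96}$.*

**Proof:** Let $x_0,\dots,x_m$ be shattered. Give $x_0$ probability $1-4\varepsilon$ and label $0$. Give every other point probability $a=4\varepsilon/m$ and an independent uniform label.

For a query $g$, let $\bar p$ be the mean of $P[g]$ over these labels. The *default answer* is $\perp$ if $\bar p<\theta\varepsilon/2$, and $\bar p$ otherwise. The oracle gives the default answer when it is valid, and the exact value when it is not.

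After splitting the constant contribution of $x_0$ into small pieces, $P[g]$ is a sum of independent variables in $[0,a]$. We apply Chernoff bounds in two cases.

- If $\bar p<\theta\varepsilon/2$, the default answer is invalid only when $P[g]\ge\theta\varepsilon$. This has probability at most $e^{-\theta\varepsilon/(6a)}=e^{-\theta m/24}$.
- Otherwise, the default answer is valid when $|P[g]-\bar p|\le\mu\bar p/2$, since then $P[g]\ge\bar p/2$. This fails with probability at most $2e^{-\mu^2\bar p/(12a)}\le2e^{-\mu^2\theta m/96}$.

Fix the coins of the algorithm and consider its run on default answers, which does not depend on the labels. The actual run departs from it with probability at most $2Me^{-\mu^2\theta m/96}$. Its hypothesis has error at most $\varepsilon$ only if it errs on at most $m/4$ of $x_1,\dots,x_m$, which has probability at most $e^{-m/8}$. Adding these probabilities and averaging over the coins and the labels proves the lemma. $\square$

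The second lemma shows that a base algorithm can learn a class which is essentially as large as Lemma 8 permits.

**Lemma 9** *For $N$, $\mu_0$ and $\theta_0$ as in Theorem 3, the class of all Boolean functions on some set of $\Omega(\log N/(\mu_0^2\theta_0))$ points has a base algorithm with parameters $(N,\mu_0,\theta_0)$.*

**Proof:** Let

$$k=\left\lfloor\frac1{6912\mu_0^2}\right\rfloor,\qquad J=\left\lfloor\frac1{16\theta_0}\right\rfloor,\qquad L=\left\lfloor\frac{\log_2N}2\right\rfloor .$$

These are positive integers. The domain consists of $J$ blocks, each divided into $L$ groups of $k$ points, so it has the required size.

Let $\Sigma_0$ be a multiset of at most $(2k)^4$ vectors in $\{\pm1\}^k$ whose coordinates are uniform and four-wise independent. For instance, take one bit from each value of a polynomial of degree at most three, over a field of characteristic two whose size is between $k$ and $2k$.

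For $y\in\mathbb R^k$ and a random $\sigma\in\Sigma_0$, the variable $Z=\sigma\cdot y$ has $\mathbf EZ^2=\|y\|_2^2$ and $\mathbf EZ^4\le3\|y\|_2^4$. By Hölder's inequality,

$$\mathbf E|Z|\ge\frac{(\mathbf EZ^2)^{3/2}}{(\mathbf EZ^4)^{1/2}}\ge\frac{\|y\|_2}{\sqrt3}\ge\frac{\|y\|_1}{\sqrt{3k}} .$$

Let $\Sigma$ consist of all vectors $(\pm\sigma,\dots,\pm\sigma)\in\{\pm1\}^{Lk}$ with $\sigma\in\Sigma_0$. By choosing the best sign in each group and averaging over $\Sigma_0$, we obtain

$$\max_{\sigma\in\Sigma}\sigma\cdot y\ge\|y\|_1/\sqrt{3k}\qquad\text{for all }y\in\mathbb R^{Lk}. \tag{7}$$

For each block $Y$, the algorithm requests $[x\in Y]$ and, for each $\sigma\in\Sigma$, the query $[x\in Y\wedge\sigma(x)=2\ell-1]$. The number of requests is at most

$$J(1+16k^42^L)\le(\mu_0\theta_0)^{-8}\sqrt N\le N .$$

For $x\in Y$, let $z(x)=D(x)(2f(x)-1)$, and let $p=\|z\|_1=D(Y)$. The query for $\sigma$ has value $(p+\sigma\cdot z)/2$.

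Suppose that $p\ge2\theta_0$. Then $[x\in Y]$ receives a numerical answer, as does at least one of the queries for $\sigma$ and $-\sigma$. These answers determine each $\sigma\cdot z$ to within $3\mu_0p$. By linear programming, the algorithm finds a vector $\hat z$ whose inner products with $\Sigma$ have the least maximum deviation from these estimates. By (7),

$$\|\hat z-z\|_1\le6\mu_0p\sqrt{3k}\le p/8 .$$

It predicts $1$ exactly where $\hat z(x)>0$. A misclassified point has $D(x)\le|\hat z(x)-z(x)|$, so the block contributes error at most $p/8$.

If the necessary numerical answers are missing, the algorithm predicts $0$ on the block. The blocks with $p<2\theta_0$ have total probability at most $2\theta_0J\le1/8$. The total error is therefore at most $1/4$. $\square$

## 7 Conclusions

We have shown that the precision of a distribution-free SQ algorithm can be exchanged for queries. The product $\mu^2\theta$ can be multiplied by $T$ at the price of raising the number of queries to the power $O(T)$, and in general no smaller exponent suffices. The same exchange gives a tradeoff between time and malicious error tolerance for every SQ learnable class.

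We have not improved the $1/\varepsilon^2$ sample complexity of [2] under classification noise; the SQ lower bounds of [9] suggest that this dependence is inherent for efficient algorithms. One question left open concerns the order of the two improvements. Our simulation raises the threshold to $\Omega(\varepsilon)$ before it raises the relative error. It would be interesting to determine the cost of raising the relative error alone while the threshold remains small.

## A Appendix

This appendix contains the proofs of the lemmas of Section 3.

### A.1 Proofs of Lemmas 1 through 4

**Proof of Lemma 1:** For part 1, request $(g+\nu)/2$. Its value is at least $\nu/2$, so the answer is a number $a$, and $|2a-\nu-P[g]|\le\alpha(P[g]+\nu)$.

For part 2, request $g$ and read $\perp$ as $0$.

For part 3, let $0=a_0<a_1<\dots<a_L\le1$ include all values of $g$. Then $g=\sum_j(a_j-a_{j-1})[g\ge a_j]$. The coefficients are nonnegative and sum to at most $1$, so the same combination of the estimates has error at most $\alpha(P[g]+\nu)$. $\square$

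**Proof of Lemma 2:** Let $\hat p$ be the estimate of $p$. Answer $\perp$ if $\hat p<\theta/2$, and $\hat p$ otherwise. If $p\ge\theta$, then $\hat p\ge3p/5>\theta/2$, so $\perp$ is used only when permitted. If $\hat p\ge\theta/2$, then $(6p+\theta)/5\ge\theta/2$, so $\theta\le4p$ and $|\hat p-p|\le\mu p$. $\square$

**Proof of Lemma 3:** We have $|\hat c-c|\le2\alpha c$, so $\hat c\ge c/2$. With $p=b/c$,

$$\left|\frac{\hat b}{\hat c}-p\right|\le\frac{|\hat b-b|+p|\hat c-c|}{c/2}\le2\alpha(3p+\nu)\le6\alpha(p+\nu).\qquad\square$$

**Proof of Lemma 4:** Let $p_\pm=P[\max\{\pm g,0\}]$, let $\hat p_\pm$ be their estimates, and let $\tau=\alpha\nu$. Since $\alpha\le1/2$, we have $(1+2\alpha)(1-\alpha)\ge1$ and $(1+2\alpha)(1+\alpha)\le1+4\alpha$. Hence

$$(1-2\alpha)p_+-\tau\le(1-\alpha)\hat p_+\le p_++\tau,$$

$$p_--2\tau\le(1+2\alpha)\hat p_-\le(1+4\alpha)p_-+2\tau .$$

The number $\mathrm{Low}(g)=(1-\alpha)\hat p_+-(1+2\alpha)\hat p_--3\tau$ therefore satisfies both required inequalities. $\square$

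### A.2 Proof of Lemma 5

Let $\mu=\alpha/6$ and $\theta=\nu/15$. Call a Boolean query $Y$ a *pad* if $2\theta\le P[Y]\le5\theta$.

Suppose first that we have a pad. For any Boolean $\chi$,

$$P[\chi]=P[\chi\vee Y]-P[Y\wedge\neg\chi]=P[\chi\vee Y]-P[Y]+P[Y\wedge\chi].$$

The requests for $\chi\vee Y$, for $Y$, and for at least one of $Y\wedge\chi$ and $Y\wedge\neg\chi$ receive numerical answers. One of the two expressions thus gives $P[\chi]$ to within $\mu(P[\chi]+3P[Y])\le\alpha(P[\chi]+\nu)$. With a pad, then, $4M$ requests suffice to run $B$.

We search for a pad in at most $\lceil1/\mu\rceil$ phases, starting from $Y=\text{false}$ and maintaining $P[Y]<4\theta$. In each phase, let $Y_0$ be the value of $Y$ at its start. We request $\neg Y_0$, whose probability $c$ exceeds $1-4\theta\ge11/15$, and receive a positive number. We then run $B$, clocked as usual. For a query $\chi$, we give $B$ the ratio of the answers for $\chi\wedge\neg Y_0$ and $\neg Y_0$, reading $\perp$ as $0$.

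Whenever the answer for $\chi\wedge\neg Y_0$ is $\perp$, we replace $Y$ by $Y\vee\chi$, which raises $P[Y]$ by less than $\theta$. We then request $Y$, and there are two cases.

- If the answer is a number at least $3\theta$, then $2\theta\le P[Y]\le5\theta$. We have found a pad, and we finish as above.
- Otherwise $P[Y]<3\theta/(1-\mu)<4\theta$, and we continue.

Suppose that no pad is found. Then some phase raises $P[Y]$ by at most $4\mu\theta$. In that phase, every query $\chi\wedge\neg Y_0$ answered by $\perp$ has probability at most $4\mu\theta$. All numerators and denominators of the phase are therefore $\langle\mu,4\theta\rangle$-estimates, and $4\theta\le\nu c$. By Lemma 3, $B$ receives $\langle\alpha,\nu\rangle$-estimates for $D_{\neg Y_0}$. Its hypothesis has error at most $\varepsilon+4\theta\le19\varepsilon/15$ under $D$.

Finally, we request the error of each phase's hypothesis and choose the least answer, reading $\perp$ as $0$. If that answer is $0$, the chosen hypothesis has error below $\theta$. Otherwise all answers are numerical, and its error is at most $\frac{1+\mu}{1-\mu}\cdot\frac{19}{15}\varepsilon<2\varepsilon$. The total number of requests is $O(M/\alpha)$. $\square$
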